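# Multiple imputation in high-dimensional logistic regression: Exact asymptotics, optimality, and Rubin's rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the limiting behavior of proper multiple imputation for logistic regression when the dimension is proportional to the sample size. The covariates are Gaussian with an arbitrary well-conditioned covariance, and each is missing completely at random with its own probability. The imputer samples the exact posterior under the correct Gaussian prior, and each completed data set is analyzed by a ridge-penalized convex M-estimator. We prove that the fits, the posterior draws and the true coefficients jointly behave like an explicit Gaussian system, specified by six scalar equations with a unique solution. We then show that: *(i)* multiple imputation is strictly suboptimal, and for the logistic loss the gap survives infinitely many imputations; *(ii)* one conditional-mean imputation followed by one convex program attains the Bayes error, whose value confirms the Gaussian case of a conjecture of Verchand and Montanari; and *(iii)* Rubin's rules can get both the center and the variance wrong, and an explicit correction restores nominal coverage.

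## 1 Introduction

Multiple imputation (Rubin, 1987) is the standard recommendation for regression with missing covariates. One draws several completions of the data from a posterior distribution, analyzes each, and pools the results. In fixed dimension this is well founded. With a correct model and a likelihood analysis, the pooled estimator becomes efficient as the number of imputations grows, and Rubin's variance formula is asymptotically unbiased (Wang and Robins, 1998).

These facts rely on a posterior that contracts around the truth, and it does not contract when the dimension $p$ is comparable to the sample size $n$. Verchand and Montanari (2024) analyzed *single* imputation in this regime, for independent covariates. They found numerically that its test error is within about $10^{-5}$ of a conjectured Bayes error. They asked for a proof of the conjecture, for a treatment of correlated covariates and unequal missingness probabilities, and for the exact tradeoff between single and multiple imputation.

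The last question poses a new difficulty. Every imputed entry depends on all the labels and all the observed covariates, through a posterior that need not be log-concave. The pooled estimator thus averages the solutions of several optimization problems whose designs are coupled by a Gibbs measure. We solve this problem for Gaussian covariates, with general covariance and unequal missingness probabilities.

### 1.1 Problem set-up

Let $\theta_0\sim\mathsf N(0,\Omega)$. Draw $x_1,\dots,x_n\sim\mathsf N(0,\Sigma/p)$ independently, and labels $y_i\in\{\pm1\}$ with
$$\mathbb P(y_i=y\mid x_i,\theta_0)=\rho'(y\,x_i^\top\theta_0),\qquad \rho(t)=\log(1+e^t).$$
Let $X$ have rows $x_i$. Entry $(i,j)$ is observed with probability $\alpha_j$, independently of everything else, and $O_i$ is the set of observed coordinates in row $i$. The data are $\mathcal D=(O_i,x_{i,O_i},y_i)_{i\le n}$. We write $\pi$ for the posterior of $\theta_0$ and $m$ for its mean. The matrices $\Sigma,\Omega$ and the probabilities $\alpha_j$ are known.

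**Single imputation:** Form the matrix $Z$ with rows $z_i=\mathbb E[x_i\mid O_i,x_{i,O_i}]$. Given $O_i=O$, the vectors $z_i$ and $x_i-z_i$ are independent Gaussians with covariances $\Gamma_O/p$ and $(\Sigma-\Gamma_O)/p$, where
$$\Gamma_O=\Sigma_{\cdot O}\Sigma_{OO}^{-1}\Sigma_{O\cdot}.$$
We set $\Gamma=\mathbb E\,\Gamma_{O_1}$. ◇

**Multiple imputation:** Draw $(\theta^k,X^k)$, $k=1,\dots,M$, independently from the conditional law of $(\theta_0,X)$ given $\mathcal D$. For a loss $\ell$ and a penalty matrix $\Lambda$, compute
$$\hat\theta^k=\arg\min_\theta\ \sum_{i=1}^n\ell(y_i\,x_i^{k\top}\theta)+\frac12\theta^\top\Lambda\theta,\qquad \bar\theta_M=\frac1M\sum_{k=1}^M\hat\theta^k.\tag{1}$$
The logistic loss is $\ell(t)=\rho(-t)$. We put $(\theta^0,X^0)=(\theta_0,X)$, so that $\hat\theta^0$ is the complete-data fit. The pairs $(\theta^k,X^k)$, $0\le k\le M$, are i.i.d. given $\mathcal D$, and we call them *replicas*. ◇

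A flat prior is not available to the imputer. If every row has a missing entry, the likelihood of $t\theta$ tends to a positive product of probit terms as $t\to\infty$, for almost every $\theta$. The flat-prior posterior is therefore improper.

### 1.2 A motivating example

Call the problem *isotropic* if $\Sigma=I$, $\Omega=R^2I$, $\Lambda=\lambda I$ and $\alpha_j=\alpha<1$. In this case, let $n/p\to\delta$ and then $\delta\downarrow0$. Our formulas become elementary and no longer depend on the loss (Section 4.4).

- The squared cosine between $\bar\theta_M$ and $\theta_0$ is a fraction $\alpha M/(\alpha M+1-\alpha)$ of its optimal value.
- Suppose the analyst debiases each fit so that complete-data inference is exact. The pooled estimate of $\theta_{0,j}$ is nevertheless centered at $\alpha\theta_{0,j}$.
- On average, Rubin's variance exceeds the sampling variance of that estimate by the factor $\dfrac{2-\alpha+(1-\alpha)/M}{\alpha+(1-\alpha)/M}$.

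With half the entries missing and five imputations, these three factors are $5/6$, $1/2$ and $8/3$, although the imputation model is exactly right.

### 1.3 Contributions and paper outline

**Exact asymptotics of multiple imputation.** Theorem 1 gives the joint limit of $(\theta^k,\hat\theta^k)_{0\le k\le M}$ for every $\delta>0$. The pooled estimator behaves like a deterministic linear image of the posterior mean plus independent Gaussian noise.

**Single versus multiple imputation.** Theorem 2 computes the Bayes errors and attains them by single imputation. Corollary 1 gives the exact excess error of multiple imputation.

**Rubin's rules.** Corollary 2 quantifies their failure and gives corrected intervals.

Section 2 states the theorems and Section 3 their consequences. Section 4 contains the proofs, and Section 5 discusses limitations. Supporting lemmas are proved in the appendices.

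### 1.4 Related work

**Multiple imputation:** The fixed-dimensional theory is due to Rubin (1987), Wang and Robins (1998) and Robins and Wang (2000). Meng (1994) showed that Rubin's variance can be biased when the imputer and the analyst are not congenial. The failure in Section 3.2 can be read as an uncongeniality caused by the dimension. Kim (2004) computed a finite-sample bias for missing responses in linear regression. Recent work includes high-dimensional imputation algorithms (Huang and van Buuren, 2026), diagnostics for Rubin's $t$-approximation (Phillips et al., 2026), and imputation-free logistic regression with an unknown covariate law (Ray Choudhury et al., 2026). We know of no earlier limit theorem for multiple imputation of covariates with $p\asymp n$.

**Exact asymptotics:** Equations (3b) below are the known complete-data equations (Sur and Candès, 2019; Salehi et al., 2019; Loureiro et al., 2021). In the isotropic case, (3a) is the equation of Barbier et al. (2019) for a smoothed logistic channel. Clarté et al. (2023) study a Bayes estimator jointly with a convex estimator on the same complete data. Loureiro et al. (2022) and Bellec and Koriyama (2024) study ensembles whose randomization is independent of the data. Here the randomization is a posterior draw.

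**Techniques:** We combine leave-one-out expansions (El Karoui, 2018; Sur and Candès, 2019) with the cavity method (Talagrand, 2011), which Sáenz and Sur (2026) applied to log-concave posteriors with complete i.i.d. designs. We remove only rows, never columns, and this is what accommodates correlated covariates. The optimal loss in Theorem 2 is obtained by inverting a Moreau envelope, as in Bean et al. (2013), Advani and Ganguli (2016) and Aubin et al. (2020). Our uniqueness proof borrows the Hilbert-space viewpoint of Montanari et al. (2019) and a contraction idea from Bellec and Koriyama (2024).

### 1.5 Notation

We normalize $\langle u,u'\rangle=u^\top u'/p$ and $\tau(A)=\operatorname{tr}(A)/p$. The symbol $\|\cdot\|$ denotes the unnormalized Euclidean norm or the operator norm. We write $Y\simeq Y'$ if $Y-Y'\to0$ in probability. The variable $G$ is standard normal, and $C$ is a constant independent of $p$. In definitions of scalar parameters and in limit formulas, traces stand for their limits.

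## 2 Main results

The following assumptions are in force throughout.

**Assumption 1 (Regularity).** We have $n/p\to\delta\in(0,\infty)$. For a constant $K$, the eigenvalues of $\Sigma,\Omega,\Lambda$ lie in $[1/K,K]$, and $\alpha_j\ge1/K$. The normalized trace of every product of $\Sigma,\Gamma,\Omega,\Lambda$ converges.

The last condition always holds along a subsequence, and the matrices need not commute. Since $u^\top\Gamma_Ou\ge\|(\Sigma u)_O\|^2/K$, we have $K^{-4}I\preceq\Gamma\preceq\Sigma$.

**Assumption 2 (Loss).** The loss is convex and $C^3$, with $\ell'<0$, and its first three derivatives are bounded by $K$.

### 2.1 The asymptotic model

Put $\varrho=\tau(\Sigma\Omega)$ and $v_0=\tau((\Sigma-\Gamma)\Omega)$. For $v,c\ge0$ define
$$L_v(t)=\mathbb E\,\rho'(t+\sqrt v\,G),\qquad g_v=L_v'/L_v,$$
and let $r_c(t)$ be the unique solution of $r=-\ell'(t+cr)$.

**Definition 1 (Scalar model).** Take parameters $(v,c,\mu,\sigma,a,\bar a)$ with $v\in[0,\varrho]$ and $c,\sigma\ge0$, and put $q=\varrho-v$. Let $(V,S^1,U^1,S^2,U^2)$ be centered Gaussian with
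$$\begin{gathered}\mathbb EV^2=\mathbb EVS^k=\mathbb ES^1S^2=q,\qquad \mathbb E(S^k)^2=\varrho,\qquad \mathbb ES^kU^k=\mu\varrho,\\ \mathbb E(U^k)^2=\mu^2\varrho+\sigma^2,\qquad \mathbb EVU^k=\mathbb ES^1U^2=\mathbb ES^2U^1=a,\qquad \mathbb EU^1U^2=\bar a.\end{gathered}$$
The parameters are *feasible* if this covariance is positive semidefinite. Let $\mathsf E$ be expectation under the probability density $2\rho'(S^1)\rho'(S^2)/L_v(V)$ relative to this Gaussian law. With $r^k=r_c(U^k)$, $g^k=g_0(S^k)$ and $\bar g=g_v(V)$, set
$$\begin{gathered}J=\mathsf E\bar g^2,\qquad b=-\mathsf Er_c'(U^1),\qquad \kappa=\mathsf Er^1g^1,\qquad\bar\kappa=\mathsf Er^1\bar g,\\ s^2=\mathsf E(r^1)^2,\qquad\bar s^2=\mathsf Er^1r^2,\qquad\nu^2=\bar s^2-\bar\kappa^2/J.\end{gathered}\tag{2}$$

For functions of $(V,S^1,U^1)$ alone, the density reduces to $2\rho'(S^1)$. Define
$$\mathcal C=(\Omega^{-1}+\delta J\Gamma)^{-1},\quad P=\Omega-\mathcal C,\quad Q=(\Lambda+\delta b\Sigma)^{-1},\quad F=Q\Big(\frac{\bar\kappa}J\Omega^{-1}+\delta\kappa\Sigma\Big),$$
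and consider the system
$$v=v_0+\tau(\Gamma\mathcal C),\tag{3a}$$
$$c=\tau(\Sigma Q),\quad\mu\varrho=\delta\kappa\,\tau(\Sigma Q\Sigma\Omega),\quad\mu^2\varrho+\sigma^2=\tau\big(\Sigma Q[\delta^2\kappa^2\Sigma\Omega\Sigma+\delta s^2\Sigma]Q\big),\tag{3b}$$
$$a=\tau(\Gamma FP),\tag{3c}$$
$$\bar a=\tau\big(\Gamma[FPF^\top+\delta\nu^2Q\Gamma Q]\big).\tag{3d}$$
The system is triangular. Equation (3a) involves only $v$, and (3b) only $(c,\mu,\sigma)$. Then (3c) and (3d) are one-dimensional equations for $a$ and $\bar a$.

**Lemma 1.**

(a) System (3) has exactly one feasible solution. At this solution, $q,v,c,J,\kappa,\bar\kappa,s$ are positive, $\bar s^2\le s^2$ and $\nu^2\ge0$.

(b) For the logistic loss, $\nu^2>0$.

The proof is in Appendix A. In Sections 2 and 3, all parameters take their values at this solution.

**Definition 2 (Asymptotic model).** Take independent vectors
$$\mathsf m\sim\mathsf N(0,P),\quad\mathsf e^k\sim\mathsf N(0,\mathcal C),\quad\mathsf n\sim\mathsf N(0,\delta\nu^2\Gamma),\quad\mathsf n^k\sim\mathsf N\big(0,\delta(s^2\Sigma-\bar s^2\Gamma)\big)$$
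for $0\le k\le M$. The counterparts of $\theta^k$ and $\hat\theta^k$ are
$$\vartheta^k=\mathsf m+\mathsf e^k,\qquad\hat\vartheta^k=F\mathsf m+Q\mathsf n+Q\big[\delta(\kappa\Sigma-\bar\kappa\Gamma)\mathsf e^k+\mathsf n^k\big].\tag{4}$$

### 2.2 Exact asymptotics of multiple imputation

**Theorem 1.** Fix $M,d\ge1$. Let $\xi_1,\dots,\xi_d$ be any of the vectors $\theta^k,\hat\theta^k$, $0\le k\le M$, and let $\mathsf x_1,\dots,\mathsf x_d$ be their counterparts. Let $A,A_1,\dots,A_d$ be deterministic matrices of bounded norm.

(a) For all $i,i'\le d$, $\ \langle\xi_i,A\xi_{i'}\rangle\simeq\mathbb E\langle\mathsf x_i,A\mathsf x_{i'}\rangle$.

(b) For every bounded continuous $\psi$ and all deterministic $\omega_j\in[-1,1]$,
$$\frac1p\sum_{j=1}^p\omega_j\,\psi\big((A_1\xi_1)_j,\dots,(A_d\xi_d)_j\big)\simeq\frac1p\sum_{j=1}^p\omega_j\,\mathbb E\,\psi\big((A_1\mathsf x_1)_j,\dots,(A_d\mathsf x_d)_j\big).$$

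In particular, $\bar\theta_M$ behaves like $F\mathsf m$ plus independent Gaussian noise with covariance
$$N_M=\delta\nu^2Q\Gamma Q+\frac{\mathcal B}M,\qquad\mathcal B=Q\big[\delta^2(\kappa\Sigma-\bar\kappa\Gamma)\mathcal C(\kappa\Sigma-\bar\kappa\Gamma)+\delta(s^2\Sigma-\bar s^2\Gamma)\big]Q.$$
The matrix $\mathcal B$ is the between-imputation covariance. The other noise term is shared by all the fits, so pooling cannot remove it.

### 2.3 The Bayes error and single imputation

Let $\operatorname{Err}(\theta)$ be the probability that $\operatorname{sign}(z^\top\theta)$ misclassifies a fresh incomplete observation with imputed row $z$, given $\theta$ and $\theta_0$. Define the strictly decreasing function
$$\mathcal E(\chi)=2\,\mathbb E\Big[\rho'(\sqrt\varrho\,G)\,\Phi\Big(-\frac{\chi G}{\sqrt{1-\chi^2}}\Big)\Big],$$
and put $\chi_\star=\sqrt{q/\varrho}$.

**Theorem 2.**

(a) We have $\|m-\theta_0\|^2/p\simeq\tau(\mathcal C)$ and $\operatorname{Err}(m)\simeq\mathcal E(\chi_\star)$. The smallest expected test error among all classifiers converges to $\mathcal E(\chi_\star)$.

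(b) The relation $\ell_\star'\big(t+(v-v_0)g_v(t)\big)=-g_v(t)$ defines a convex loss $\ell_\star$, up to a constant. The single-imputation estimator
$$\hat\theta^{\rm si}=\arg\min_\theta\ \sum_{i=1}^n\ell_\star(y_iz_i^\top\theta)+\frac12\theta^\top\Omega^{-1}\theta$$
satisfies $\|\hat\theta^{\rm si}-m\|^2/p\simeq0$. It therefore attains both errors in (a).

In the isotropic case, write $q=\alpha q_\star$. Then (3a) becomes $q_\star=R^4\alpha\delta J/(1+R^2\alpha\delta J)$, the stationarity equation of the replica-symmetric potential in Verchand and Montanari (2024, Section 3.1), and $\mathcal E(\chi_\star)$ is their conjectured test error. Part (a) thus proves their conjectured Bayes error for Gaussian covariates and the Gaussian prior.

## 3 Statistical consequences

### 3.1 Single versus multiple imputation

**Corollary 1.** We have
$$\frac1p\|\bar\theta_M-\theta_0\|^2\simeq\tau(\mathcal C)+\tau\big((F-I)P(F-I)^\top\big)+\delta\nu^2\tau(Q\Gamma Q)+\frac{\tau(\mathcal B)}M,$$
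$$\operatorname{Err}(\bar\theta_M)\simeq\mathcal E(\chi_M),\qquad\chi_M=\frac a{\sqrt{\varrho\,(\bar a+\tau(\Gamma\mathcal B)/M)}}.$$

(a) Suppose $\liminf p^{-1}\sum_j(1-\alpha_j)>0$. For every loss, penalty and $M$, both limits strictly exceed those of $\hat\theta^{\rm si}$.

(b) For the logistic loss and any penalty, both gaps remain bounded away from zero as $M\to\infty$.

(c) In the isotropic case, for every loss and every $\lambda$,
$$\frac{\chi_\star^2}{\chi_M^2}\ge1+\frac{1-\alpha}{\alpha M(1+R^2\delta/4)^2}.$$

By (c), coming within $\epsilon$ of the Bayes test error takes at least of order $1/\epsilon$ imputations, however the analysis is tuned. This should be compared with the gap of about $10^{-5}$ that Verchand and Montanari report for one imputation and the ordinary logistic loss.

### 3.2 Rubin's rules

Classical intervals already fail with complete data in this regime (Sur and Candès, 2019). To isolate the effect of pooling, we give the analyst an exact complete-data procedure. Put
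$$D=(\delta\kappa Q\Sigma)^{-1},\qquad\mathcal W=\frac{s^2}{\delta\kappa^2}\Sigma^{-1}.$$
In the asymptotic model, $D\hat\vartheta^0-\vartheta^0\sim\mathsf N(0,\mathcal W)$, independently of $\vartheta^0$.

For $M\ge2$, let $B_j$ be the sample variance of $(D\hat\theta^k)_j$, $1\le k\le M$. Rubin's interval with multiplier $\gamma$ is
$$(D\bar\theta_M)_j\pm\gamma\sqrt{T_j},\qquad T_j=\mathcal W_{jj}+(1+1/M)B_j.$$
For a nondegenerate interval $\mathcal I\subset\mathbb R$, the *coverage on $\mathcal I$* is the fraction of the coefficients $\theta_{0,j}\in\mathcal I$ that lie in their confidence intervals. Define
$$\Psi=I-\Big(I-\frac{\bar\kappa}\kappa\Sigma^{-1}\Gamma\Big)\mathcal C\Omega^{-1},\qquad\mathcal V=\Psi(\delta J\Gamma)^{-1}\Psi^\top+DN_MD^\top.$$

**Corollary 2.**

(a) In the asymptotic model, the pooled debiased estimator has law $\mathsf N(\Psi\vartheta^0,\mathcal V)$ given $\vartheta^0$. The corrected intervals
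$$(\Psi^{-1}D\bar\theta_M)_j\pm\gamma\,(\Psi^{-1}\mathcal V\Psi^{-\top})_{jj}^{1/2}$$
have coverage converging in probability to $2\Phi(\gamma)-1$ on every $\mathcal I$.

Suppose now that $\Sigma=I$, $\Lambda=\lambda I$, $\alpha_j=\alpha<1$, and $\Omega$ is diagonal.

(b) For every loss and every $\lambda$,
$$0<\Psi_{jj}\le1-\frac{1-\alpha}{1+\alpha\delta J\Omega_{jj}}.$$
For every $M$ and $\gamma$, the limiting coverage of Rubin's intervals on $[t,\infty)$ tends to zero as $t\to\infty$.

(c) For the logistic loss, there is $\epsilon=\epsilon(\alpha,\delta,\lambda)>0$ such that, if $\varrho\le\epsilon$, then $\mathbb ET_j\ge\mathcal V_{jj}+\epsilon$ for all $j$ in the asymptotic model.

The attenuation in (b) is the imputer's shrinkage, passed on through the imputed values. Part (c) holds however large $\Omega_{jj}$ is. A diffuse prior on the coefficients of interest therefore reduces their attenuation but does not repair Rubin's variance.

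## 4 Proofs

### 4.1 Preliminaries

Replace each row of every design by $y_i$ times that row. Given $\theta_0$, the new rows of $X$ are i.i.d. with density $2\rho'(x^\top\theta_0)$ relative to $\mathsf N(0,\Sigma/p)$. The labels become independent fair signs that no estimator uses. We may therefore set $y_i=1$.

Write $e^k=\theta^k-m$ and $v_O(\theta)=\langle\theta,(\Sigma-\Gamma_O)\theta\rangle$. The posterior and a strongly log-concave approximation to it are
$$\pi(\mathrm d\theta)\propto e^{-\theta^\top\Omega^{-1}\theta/2}\prod_iL_{v_{O_i}(\theta)}(z_i^\top\theta)\,\mathrm d\theta,\qquad\tilde\pi(\mathrm d\theta)\propto e^{-\theta^\top\Omega^{-1}\theta/2}\prod_iL_{v_0}(z_i^\top\theta)\,\mathrm d\theta.$$
Here and in the next lemma, $v_0$ is evaluated at finite $p$. Lemmas 2–4 are proved in Appendix B.

**Lemma 2.** Let $\xi$ be one of $m,\theta^k,\hat\theta^k$.

(a) The variables $\|X^k\|$, $\|Z\|$, $\|\xi\|/\sqrt p$ and $\zeta^\top\xi$ have bounded moments of every order, uniformly over deterministic unit vectors $\zeta$.

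(b) Let $O$ be a fresh pattern, independent of $(\xi,u,B)$, where $\|u\|=O_P(\sqrt p)$ and $\|B\|=O_P(1)$. Then $\langle u,\Gamma_O\xi\rangle\simeq\langle u,\Gamma\xi\rangle$ and $\tau(B\Gamma_O)\simeq\tau(B\Gamma)$. Also $\mathbb E(v_O(\theta_0)-v_0)^2\le C/p$.

(c) The Wasserstein distance satisfies $\mathbb EW_2^2(\pi,\tilde\pi)\le C$, and $\mathbb E\|\operatorname{Cov}_\pi\|\le C$. Hence $\langle e^k,u\rangle\simeq0$ whenever $\|u\|=O_P(\sqrt p)$ and $u$ is independent of $\theta^k$ given $\mathcal D$.

**Removing a row.** We define a reference law $\mathbb P_0$. First generate the problem with $n-1$ rows together with its replicas, and let $\mathcal F$ be the resulting $\sigma$-field. Then independently draw a pattern $O$, a vector $z\sim\mathsf N(0,\Gamma_O/p)$, and last rows $x^0,\dots,x^M$, where the $x^k-z$ are i.i.d. $\mathsf N(0,(\Sigma-\Gamma_O)/p)$. A subscript "$-$" marks quantities computed without the last row.

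By Bayes' formula, the true law $\mathbb P$ has density
$$w_n=2\mathcal Z\prod_{k=0}^M\frac{\rho'(x^{k\top}\theta^k)}{\mathcal Z},\qquad\mathcal Z=\int L_{v_O(\theta)}(z^\top\theta)\,\pi_-(\mathrm d\theta),$$
relative to $\mathbb P_0$. The factor $2\mathcal Z$ is the density of the data, and each ratio is the conditional density of one replica. Define the fields
$$V=z^\top m_-,\qquad S^k=x^{k\top}\theta^k,\qquad U^k=x^{k\top}\hat\theta^k_-.$$
Let $H_k$ be the Hessian of (1) at $\hat\theta^k$. Put $c_k=\tau(\Sigma H_k^{-1})$ and $\hat v=(\varrho-\langle m,\Gamma m\rangle)_+$.

**Lemma 3.**

(a) Each moment of $w_n$ under $\mathbb P_0$ is bounded for large $p$, and $1/w_n$ is tight. Thus $\simeq$ has the same meaning under $\mathbb P$ and $\mathbb P_0$. Moreover $\|m-m_-\|=O_P(1)$.

(b) For continuous $\psi$ of at most linear growth,
$$\int\psi(z^\top\theta)\,\pi_-(\mathrm d\theta)\simeq\mathbb E_G\,\psi\big(V+\sqrt{(\hat v-v_0)_+}\,G\big).$$
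Furthermore $\mathcal Z\simeq L_{\hat v}(V)$, and $w_n\simeq w:=2L_{\hat v}(V)^{-M}\prod_k\rho'(S^k)$. The weight $w$ obeys the same moment bounds.

(c) Fix $k$, drop it from the notation, and put $r=r_c(U)$ and $r'=r_c'(U)$. Then $-\ell'(x^\top\hat\theta)\simeq r$, and
$$\hat\theta=\hat\theta_-+rH_-^{-1}x,\qquad H^{-1}=H_-^{-1}+r'H_-^{-1}xx^\top H_-^{-1},\qquad\ell''(x^\top\hat\theta)H^{-1}x=-r'H_-^{-1}x,$$
each up to an error of norm $o_P(1)$.

Call a scalar statistic $T$ *stable* if it is tight, invariant under permutations of the rows, and satisfies $T\simeq T_-$ for some $\mathcal F$-measurable $T_-$. The next lemma turns a one-row calculation into a law of large numbers.

**Lemma 4.** Let $\varphi_1,\dots,\varphi_n$ be statistics that are permuted along with the rows, with $\varphi_n$ bounded in $L^4(\mathbb P_0)$. Suppose $Y=n^{-1}\sum_i\varphi_i$ and $T$ are stable and $\mathbb E_0[w_n\varphi_n\mid\mathcal F]\simeq T$. Then $Y\simeq T$.

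**The empirical scalar model.** Put $\Sigma_{kk}=\Sigma$ and $\Sigma_{kl}=\Gamma$ for $k\ne l$. Associate the vectors $m,\theta^k,\hat\theta^k$ with the fields $V,S^k,U^k$. Assign to two fields the covariance $\langle\xi,\Sigma\xi'\rangle$ if they belong to the same replica, and $\langle\xi,\Gamma\xi'\rangle$ otherwise; $V$ belongs to no replica.

This random matrix is positive semidefinite, because $\Gamma\preceq\Sigma$, and its entries are stable. By Lemma 2(b), it agrees up to $o_P(1)$ with the $\mathbb P_0$-covariance of the fields given $(\mathcal F,O)$. Let $\hat{\mathsf E}$ denote Gaussian expectation with this covariance, weighted by $w$.

By Lemma 2(c), $S^l-V$ has variance $\simeq\hat v$ and is asymptotically uncorrelated with $V$ and with the fields of the other replicas. Integrating it out replaces $\rho'(S^l)$ by $L_{\hat v}(V)$ and $\rho''(S^l)$ by $L_{\hat v}'(V)$. Write $r^k=r_{c_k}(U^k)$, $g^k=g_0(S^k)$ and $\bar g=g_{\hat v}(V)$. If a bounded continuous $\phi$ does not involve replica $l$, then up to $o_P(1)$ that replica can be deleted from $\hat{\mathsf E}\phi$, and
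$$\hat{\mathsf E}[\phi g^l]\simeq\hat{\mathsf E}[\phi\bar g].\tag{5}$$
In particular $\hat{\mathsf E}1\simeq1$.

Define random coefficients $\hat J,b_k,\kappa_k,\bar\kappa_k$ as in (2), using $\hat{\mathsf E}$ and replica $k$, and put $s_{kl}=\hat{\mathsf E}r^kr^l$. These are continuous functions of stable statistics, hence stable. Let $\hat{\mathcal C}$ and $Q_k$ be the matrices built from $\hat J$ and $b_k$.

### 4.2 Proof of Theorem 1

We show that the replicas satisfy an approximate Gaussian integration-by-parts formula. A *test vector* is
$$u=Af(A_1\xi_1,\dots,A_d\xi_d),$$
where the vectors and matrices are as in Theorem 1. The function $f:\mathbb R^d\to\mathbb R$ is fixed, acts entrywise, and has bounded first and second derivatives. Let $\partial_ku$ and $\hat\partial_ku$ be the Jacobians of $u$ in $\theta^k$ and $\hat\theta^k$, regarded as separate variables.

**Proposition 1.** For every test vector $u$ and every $k$, we have $c_k\simeq\tau(\Sigma Q_k)$ and
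$$\langle\hat{\mathcal C}^{-1}e^k,u\rangle\simeq\tau(\partial_ku)+\delta\,\tau\big(\hat\partial_ku\,Q_k(\kappa_k\Sigma-\bar\kappa_k\Gamma)\big),\tag{6a}$$
$$\Big\langle\Omega^{-1}m-\delta\hat J\,\Gamma\sum_le^l,\ u\Big\rangle\simeq\delta\sum_l\bar\kappa_l\,\tau(\hat\partial_lu\,Q_l\Gamma),\tag{6b}$$
$$\Big\langle Q_k^{-1}\hat\theta^k-\delta\kappa_k\Sigma\theta^k-\delta\bar\kappa_k\Gamma\sum_{l\ne k}e^l,\ u\Big\rangle\simeq\delta\sum_ls_{kl}\,\tau(\hat\partial_lu\,Q_l\Sigma_{kl}).\tag{6c}$$

We prove this in Section 4.2.1. The errors in (6) are linear in the outer matrix $A$ and bounded by $O_P(1)\|A\|$. A finite net therefore makes them uniform over any bounded equicontinuous family of matrices indexed by a compact subset of a fixed Euclidean space. So $A$ may also depend in this way on the random coefficients, for instance through $Q_k$ or $\hat{\mathcal C}$. We call this *substitution*.

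**Step 1: Solving the linear relations.** By substitution, (6a) determines $\langle e^k,u\rangle$. Then (6b) determines $\langle m,u\rangle$, and (6c) determines $\langle\hat\theta^k,u\rangle$. For $\xi\in\{m,\theta^k,\hat\theta^k\}$ we obtain
$$\langle\xi,u\rangle\simeq\sum_l\Big[\tau\big(\partial_lu\,\mathcal K(\theta^l,\xi)\big)+\tau\big(\hat\partial_lu\,\mathcal K(\hat\theta^l,\xi)\big)\Big],\tag{7}$$
where the matrices $\mathcal K$ depend only on the coefficients.

To identify them, suppose the coefficients do not depend on the replica indices. Put $\mathsf h=\Omega^{-1}\mathsf m-\delta J\Gamma\sum_l\mathsf e^l$. The counterparts in (4) of the three vectors on the left of (6) are
$$\mathcal C^{-1}\mathsf e^k,\qquad\mathsf h,\qquad(\bar\kappa/J)\mathsf h+\mathsf n+\mathsf n^k.$$
The identity $\Omega^{-1}P=\delta J\Gamma\mathcal C$ gives $\mathbb E[\vartheta^l\mathsf h^\top]=0$ and $\mathbb E[\hat\vartheta^l\mathsf h^\top]=\delta\bar\kappa Q\Gamma$. It follows that the matrices multiplying the Jacobians in (6) are exactly the covariances of $\vartheta^l$ and $\hat\vartheta^l$ with these three vectors.

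Hence $\mathcal K(\xi',\xi)$ is the covariance $\mathbb E[\mathsf x'\mathsf x^\top]$ of the counterparts. In particular,
$$\begin{gathered}\mathcal K(\theta^k,m)=P,\qquad\mathcal K(\hat\theta^k,\theta^k)=\delta\kappa Q\Sigma\Omega,\qquad\mathcal K(\hat\theta^k,\hat\theta^k)=Q[\delta^2\kappa^2\Sigma\Omega\Sigma+\delta s^2\Sigma]Q,\\ \mathcal K(\hat\theta^k,m)=FP,\qquad\mathcal K(\hat\theta^l,\hat\theta^k)=FPF^\top+\delta\nu^2Q\Gamma Q\quad(l\ne k).\end{gathered}\tag{8}$$
These are algebraic identities and require no sign condition on $\nu^2$. The first four involve only $\hat J$ and the coefficients of replica $k$, so they do not require different replicas to agree. The fifth requires only that replicas $k$ and $l$ share $(b,\kappa,\bar\kappa)$, and holds with $\bar s^2=s_{kl}$.

**Step 2: Identifying the coefficients.** Taking $u=A\xi'$ in (7) gives $\langle\xi,A\xi'\rangle\simeq\tau(A\mathcal K(\xi',\xi))$. The parameters of the empirical scalar model are tight. Traces of products involving $Q$ and $\mathcal C$ converge locally uniformly in the coefficients, because the inverses are uniform limits of polynomials.

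By the first identity in (8), every limit law of $\hat v$ is supported on solutions of (3a). Appendix A.1 shows that there is at most one. So a solution exists and $\hat v$ converges to it in probability.

The same argument now applies in order to the remaining equations. The second and third identities, together with $c_k\simeq\tau(\Sigma Q_k)$, give (3b). The fourth gives (3c), and the fifth gives (3d). Thus (3) has a feasible solution, and all coefficients converge to their values (2) at that solution. We may use these values in (7), which proves part (a).

**Step 3: Gaussian limits.** Put $Y_j=((A_i\xi_i)_j)_{i\le d}$, and let $\mathsf K_j$ be the covariance of its counterpart. Apply (7) with $\xi=\xi_i$ and $A=A_i^\top\operatorname{diag}(\omega)$, taking for $f$ the real and imaginary parts of $y\mapsto e^{\mathrm i t^\top y}$. For all bounded deterministic weights, this gives
$$\frac1p\sum_j\omega_j(Y_j-\mathrm i\,\mathsf K_jt)\,e^{\mathrm it^\top Y_j}\to0,\tag{9}$$
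in probability and, by Lemma 2(a), in $L^1$. For $\eta\in[0,1]$ set
$$h(\eta)=\frac1p\sum_j\omega_j\exp\Big(\mathrm i\eta\,t^\top Y_j+\tfrac12(\eta^2-1)\,t^\top\mathsf K_jt\Big).$$
By (9) at $\eta t$, with suitably modified weights, $\mathbb E|h'(\eta)|\to0$. Dominated convergence yields $h(1)\simeq h(0)$, which is part (b) for $\psi(y)=e^{\mathrm it^\top y}$.

A bounded continuous $\psi$ can be approximated uniformly on any cube by trigonometric polynomials bounded by $\|\psi\|_\infty+1$. Second moments control the fraction of coordinates outside the cube. This proves (b). ∎

#### 4.2.1 Proof of Proposition 1

**Step 1: The effect of the last row on $u$.** Let $B$ be $\mathcal F$-measurable with bounded norm. Gaussian concentration and Lemma 2(b) give
$$\|Bx^k\|_\infty\simeq0,\qquad x^{k\top}Bx^l\simeq\tau(B\Sigma_{kl}).$$
By Lemma 3(c), $\|u-u_-\|=O_P(1)$, and the Jacobians of $u$ change by $o_P(1)$ in norm when the row is removed. All the normalized inner products and traces below are therefore stable.

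Taylor expansion gives
$$x^{k\top}u\simeq x^{k\top}u_-+\sum_lr^l\,\tau(\hat\partial_lu\,H_l^{-1}\Sigma_{kl}),\tag{10}$$
since the second-order remainder is at most $C\|A^\top x^k\|_\infty\sum_l\|\hat\theta^l-\hat\theta^l_-\|^2$. Strong convexity gives $\|\hat\theta^l-\hat\theta_-^l\|\le K^2\|x^l\|$. Hence both sides of (10) have bounded moments under $\mathbb P_0$, which supplies the uniform integrability used below.

**Step 2: The Hessian.** Let $B$ be a Jacobian of a test vector; this class contains all bounded deterministic matrices. By the definition of $H_k$,
$$\tau(B)-\tau(BH_k^{-1}\Lambda)=\frac1p\sum_i\ell''(x_i^{k\top}\hat\theta^k)\,x_i^{k\top}BH_k^{-1}x_i^k.$$
By Lemma 3(c), the last summand is $\simeq-r_{c_k}'(U^k)\,\tau(BH_k^{-1}\Sigma)$. Lemma 4 gives $\tau(B)\simeq\tau(BH_k^{-1}Q_k^{-1})$. Substituting $Q_kB$ for $B$,
$$\tau(BH_k^{-1})\simeq\tau(BQ_k).\tag{11}$$
This proves the claim about $c_k$, and lets us replace $H_l^{-1}$ by $Q_l$ in (10).

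**Step 3: Integration over the last row.** Let $\phi$ be $r^k$ or $g^k$. Replace $\hat v$ and the $c_l$ by their $\mathcal F$-measurable versions. Given $(\mathcal F,O)$, the variable $x^{k\top}u_-$ is jointly Gaussian with the fields. Also
$$\partial_{S^l}w=wg^l,\qquad\partial_Vw=-Mw\bar g.$$
Gaussian integration by parts, Lemma 2(b) and (5) give
$$\begin{aligned}\mathbb E_0[w\phi\,x^{k\top}u_-\mid\mathcal F]\simeq{}&\hat{\mathsf E}[\partial_{U^k}\phi]\,\langle\Sigma\hat\theta^k,u\rangle+\hat{\mathsf E}[\partial_{S^k}\phi+\phi g^k]\,\langle\Sigma\theta^k,u\rangle\\&+\hat{\mathsf E}[\phi\bar g]\sum_{l\ne k}\langle\Gamma e^l,u\rangle.\end{aligned}\tag{12}$$
In the last term, the $M$ derivatives in $S^l$, $l\neq k$, combine with the derivative in $V$ to produce $\theta^l-m$.

**Step 4: Stationarity of the fit.** The first-order condition for (1) implies
$$\langle\Lambda\hat\theta^k,u\rangle=-\frac1p\sum_i\ell'(x_i^{k\top}\hat\theta^k)\,x_i^{k\top}u.$$
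Apply Lemma 4, using (10)–(12) with $\phi=r^k$. The result is (6c).

**Step 5: Stationarity of the posterior draw.** Given $X^k$, the patterns and the other replicas, $\theta^k$ has density proportional to $e^{-\mathcal U}$, where
$$\mathcal U(\theta)=\tfrac12\theta^\top\Omega^{-1}\theta-\sum_i\log\rho'(x_i^{k\top}\theta).$$
All the fits $\hat\theta^l$ are fixed under this conditioning. Integrating by parts twice,
$$\mathbb E\big(u^\top\nabla\mathcal U-\operatorname{tr}\partial_ku\big)^2=\mathbb E\big[u^\top\nabla^2\mathcal U\,u+\operatorname{tr}\big((\partial_ku)^2\big)\big]\le Cp.$$
Consequently,
$$\langle\Omega^{-1}\theta^k,u\rangle-\tau(\partial_ku)\simeq\frac1p\sum_ig_0(x_i^{k\top}\theta^k)\,x_i^{k\top}u.$$
The right side is stable because the left side is. Apply Lemma 4, using (10)–(12) with $\phi=g^k$. Since $\rho'(g_0'+g_0^2)=\rho'''$ is odd, the middle term of (12) vanishes in the limit. We obtain
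$$\begin{aligned}\langle\Omega^{-1}\theta^k,u\rangle\simeq{}&\tau(\partial_ku)+\delta\hat J\sum_{l\ne k}\langle\Gamma e^l,u\rangle\\&+\delta\kappa_k\,\tau(\hat\partial_ku\,Q_k\Sigma)+\delta\sum_{l\ne k}\bar\kappa_l\,\tau(\hat\partial_lu\,Q_l\Gamma).\end{aligned}\tag{13}$$
Now add a replica $M+1$ on which $u$ does not depend. This changes the coefficients by $o_P(1)$, and $\langle\Omega^{-1}e^{M+1},u\rangle\simeq0$ by Lemma 2(c). So (13) with $k=M+1$ is (6b). Subtracting (6b) from (13) gives (6a). ∎

### 4.3 Proof of Theorem 2

**Part (a).** Lemma 2(c) and (6a) give $\langle e^0,e^0\rangle\simeq\langle e^0,\theta_0\rangle\simeq\tau(\mathcal C)$.

For a fresh observation with pattern $O$, the pair $(x^\top\theta_0,z^\top\theta)$ is Gaussian with correlation
$$\frac{\langle\theta_0,\Gamma_O\theta\rangle}{\sqrt{\langle\theta_0,\Sigma\theta_0\rangle\langle\theta,\Gamma_O\theta\rangle}}.\tag{14}$$
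For $\theta=m$ this converges to $\chi_\star$, by Lemma 2(b) and (8). Hence $\operatorname{Err}(m)\simeq\mathcal E(\chi_\star)$.

Apply Lemma 3(b) with $n+1$ rows. The posterior probability that the fresh label is $+1$ equals $\mathcal Z\simeq L_v(V)$. The Bayes error therefore converges to $\mathbb E\min\{L_v(V),1-L_v(V)\}$ with $V\sim\mathsf N(0,q)$. Since $L_v(V)>1/2$ exactly when $V>0$, this is the error of $\operatorname{sign}(V)$, namely $\mathcal E(\chi_\star)$.

**Part (b).** By (15) below, $t\mapsto t+(v-v_0)g_v(t)$ is an increasing bijection, and $0\le\ell_\star''\le1/4$.

The score of $\tilde\pi$ has mean zero, so its mean $\tilde m$ satisfies $\Omega^{-1}\tilde m=Z^\top\int g_{v_0}(Z\theta)\,\tilde\pi(\mathrm d\theta)$. As $g_{v_0}$ is Lipschitz, Lemma 2(c) gives
$$\|\Omega^{-1}m-Z^\top\mathsf g\|=O_P(1),\qquad\mathsf g_i=\int g_{v_0}(z_i^\top\theta)\,\pi(\mathrm d\theta).$$
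The density of $\pi$ relative to $\pi_-$ is $L_{v_O(\theta)}(z^\top\theta)/\mathcal Z$, and Lemma 2(b) lets us replace $v_O(\theta)$ by $v_0$. Apply Lemma 3(b) to $\psi(t)=L_{v_0}'(t)$ and to $\psi(t)=tL_{v_0}(t)$. This yields
$$\mathsf g_n\simeq g_v(V),\qquad z^\top m\simeq V+(v-v_0)g_v(V).$$
Thus the bounded variable $\mathsf g_n+\ell_\star'(z^\top m)$ tends to zero in probability. By exchangeability, $\|\mathsf g+\ell_\star'(Zm)\|=o_P(\sqrt p)$. The objective defining $\hat\theta^{\rm si}$ therefore has gradient of norm $o_P(\sqrt p)$ at $m$. Strong convexity completes the proof. ∎

### 4.4 Proofs of the corollaries

**Proof of Corollary 1.** The two limits follow from Theorem 1(a), Lemma 2(b) and (14).

The excess squared error is at least $\tau(N_M)$. Cauchy–Schwarz gives $a^2\le q\,\tau(\Gamma FPF^\top)$, so $\chi_M<\chi_\star$ whenever $\tau(\Gamma N_M)>0$. Now
$$\mathcal B\succeq\delta s^2Q(\Sigma-\Gamma)Q,\qquad(\Sigma-\Gamma)_{jj}\ge(1-\alpha_j)/K,$$
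which proves (a). Part (b) follows from $N_M\succeq\delta\nu^2Q\Gamma Q$ and Lemma 1(b).

In the isotropic case all matrices are scalars, and
$$\frac{\chi_\star^2}{\chi_M^2}-1=\frac{N_M}{F^2P}\ge\frac{\delta(1-\alpha)s^2}{MP\,\big(\bar\kappa/(JR^2)+\delta\kappa\big)^2}.$$
We have $J\le\mathsf E(g^1)^2=\mathbb E\rho''(S^1)\le1/4$, as well as $\bar\kappa\le s\sqrt J$, $\kappa\le s/2$ and $P\le R^4\alpha\delta J$. Substituting these bounds proves (c). ∎

**Proof of Corollary 2.** *(a)* Given $\vartheta^0$, the vector $\mathsf m$ has mean $\delta J\mathcal C\Gamma\vartheta^0$ and covariance $\delta J\mathcal C\Gamma\mathcal C$. Direct multiplication shows $\Psi=\delta J\,DF\mathcal C\Gamma$. This gives the stated law, and shows that $\Psi$ has a bounded inverse. In the asymptotic model, each standardized corrected error is therefore standard normal and independent of $\vartheta^0_j$. Apply Theorem 1(b), approximating indicators from above and below by continuous functions.

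*(b)* Put $\eta=\alpha\bar\kappa/\kappa>0$. Then $\Psi_{jj}=1-(1-\eta)/(1+\alpha\delta J\Omega_{jj})$, so the bounds follow once we show $\bar\kappa\le\kappa$.

Since $\bar g=\mathsf E[g^1\mid V]$, we have $\kappa-\bar\kappa=\mathsf E\operatorname{Cov}(r^1,g^1\mid V)$. Given $V$, the variable $U^1$ is an affine function of $S^1$ with slope $(\mu\varrho-a)/v$, plus independent noise. Both $r_c$ and $g_0$ are nonincreasing. So $\bar\kappa\le\kappa$ when $a\le\mu\varrho$, with equality at $a=\mu\varrho$.

Suppose the solution had $a>\mu\varrho$. Then $\mu\varrho$ is an admissible value of $\mathbb EVU^1$, because it lies between $\mu q$ and $a$. At that value, the right side of (3c) is
$$\alpha\delta\kappa c\,\tau(\alpha\mathcal C+P)<\delta\kappa c\varrho=\mu\varrho.$$
The right side is a contraction in $a$ (Appendix A.1), so it has no fixed point above $\mu\varrho$. This is a contradiction.

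Given $\vartheta_j^0\ge t>0$, the bias therefore has magnitude at least $(1-\alpha)t/(1+\delta K)$. The noise and $T_j$ are independent of $\vartheta_j^0$ and are tight uniformly in $j$. Theorem 1(b) gives the claim about coverage.

*(c)* Put $h_j=\alpha\delta J\mathcal C_{jj}\in(0,1)$, so that $\Psi_{jj}=\eta+(1-\eta)h_j$. Using $\mathbb EB_j=(D\mathcal BD^\top)_{jj}$,
$$\begin{aligned}\mathbb ET_j-\mathcal V_{jj}&=\frac{2(s^2-\alpha\bar s^2)}{\delta\kappa^2}+\frac{(1-\eta)^2h_j(1-h_j)-2\eta(1-\eta)h_j}{\alpha\delta J}\\&\ge\frac2{\delta\kappa^2}\Big[(1-\alpha)s^2-\frac{\bar\kappa(\kappa-\alpha\bar\kappa)}J\Big].\end{aligned}$$
As $\varrho\to0$, both $g^1$ and $\bar g$ tend to $1/2$ in $L^2$, uniformly in $\Omega$. The bracket is then $(1-\alpha)\operatorname{Var}(r^1)+o(1)$.

Here (3b) reads $c=1/(\lambda+\delta b)$, $\mu=\delta\kappa c$ and $\sigma=\sqrt\delta\,sc$, with $0\le b\le1/4$ and $\kappa,s\le1$. So $c$ stays in a compact subset of $(0,\infty)$, and $\mu,\sigma$ are bounded. Hence $s$ is bounded below, and so is $\sigma$. As $r_c$ is strictly decreasing, $\operatorname{Var}(r^1)$ is bounded below. ∎

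**The example of Section 1.2.** As $\delta\downarrow0$, system (3) gives $q,\mu,\sigma\to0$ and $c\to1/\lambda$. So $r^k$ tends to the constant $r_\circ=r_{1/\lambda}(0)$, and $\bar g$ also tends to a constant. It follows that $s,\bar s\to r_\circ$, that $\kappa,\bar\kappa\sim r_\circ\sqrt J$, and that $\nu\to0$. Substituting,
$$\frac{N_M}{F^2P}\to\frac{1-\alpha}{\alpha M},\quad\Psi\to\alpha,\quad\delta J\,\mathbb ET_j\to2-\alpha+\frac{1-\alpha}M,\quad\delta J\,\mathcal V\to\alpha+\frac{1-\alpha}M.$$

## 5 Discussion

We gave multiple imputation a correct model, a correct prior and exact sampling. In the proportional regime it still loses its two classical guarantees. Pooled ridge-logistic fits remain inefficient however many are averaged, and Rubin's intervals are invalid until corrected. A single imputation with the right loss is exactly optimal. These statements concern the usual two-stage procedure: an analyst who averaged the draws $\theta^k$ themselves would recover $m$ as $M\to\infty$.

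Our results have several limits. We assume Gaussian covariates, and coefficients drawn from the imputer's Gaussian prior. We have therefore not proved the conjecture of Verchand and Montanari for other entry distributions or priors, nor its minimax form. We also do not treat plug-in imputation, the unpenalized fit, or rates of convergence. The extension of most practical interest is to an unknown $\Sigma$, which cannot be estimated consistently in operator norm in this regime without further structure.

## Appendix A. Properties of the scalar system: Proof of Lemma 1

We drop the replica index when only one replica is involved. Under $\mathsf E$, the law of $S$ given $V$ has density proportional to $t\mapsto\rho'(t)e^{-(t-V)^2/2v}$, and its variance is $v+v^2g_v'(V)$. Its potential has second derivative in $[1/v,1/v+1/4]$. By the Brascamp–Lieb and Cramér–Rao inequalities, the variance lies in $[(1/v+1/4)^{-1},v]$. Also $\mathsf E[g_v'(V)+\bar g^2]=2\mathbb E\rho'''(S)=0$. Hence
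$$0\le-g_v'\le\frac1{4+v},\qquad J=-\mathsf Eg_v'(V).\tag{15}$$
Implicit differentiation gives $-r_c'=\ell''/(1+c\ell'')\in[0,1/c]$.

The coefficients $J,\kappa,\bar\kappa,s$ are positive because $r_c$ and $g_v$ are. At any solution, (3) then shows that $v$, $c$ and $q=\tau(\Gamma P)$ are positive.

### A.1 Uniqueness

**Equation (3a).** Observing $V$ is equivalent to observing $\sqrt t\,S+G$, where $t=1/v-1/\varrho$. Let $\mathsf v=\operatorname{Var}(S\mid V)\le v$. In a Gaussian channel, $\frac{\mathrm d}{\mathrm dt}\mathsf E\mathsf v=-\mathsf E\mathsf v^2$ (Guo et al., 2011). By (15), $vJ=1-\mathsf E\mathsf v/v$, and so
$$\frac{\mathrm d}{\mathrm dt}(vJ)=-\mathsf E[\mathsf v-\mathsf v^2/v]\le0.$$
Thus $vJ$ is nondecreasing in $v$. Dividing (3a) by $v$ gives
$$1=\frac{v_0}v+\tau\big(\Gamma(v\Omega^{-1}+\delta vJ\Gamma)^{-1}\big).$$
The right side is strictly decreasing in $v$, so there is at most one solution.

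**Equations (3b).** Let $\Theta\sim\mathsf N(0,\Omega)$ and $N\sim\mathsf N(0,\Sigma)$ be independent, and write $(\xi,\xi')=\lim_p\mathbb E\langle\xi,\xi'\rangle$. To a solution associate
$$\xi=Q(\delta\kappa\Sigma\Theta+\sqrt\delta\,sN),\qquad\xi^\perp=\xi-\mu\Theta,\qquad k=\kappa-b\mu.$$
Equations (3b) say that $(\Sigma\Theta,\xi^\perp)=0$, $(\Sigma\xi^\perp,\xi^\perp)=\sigma^2$ and $(N,\xi)=\sqrt\delta\,sc$. Moreover
$$\Lambda\xi=\delta k\Sigma\Theta+\sqrt\delta\,sN-\delta b\Sigma\xi^\perp.$$
Let $\Delta$ denote the difference between two solutions. Pair the difference of the last display with $\Delta\xi$, and apply Cauchy–Schwarz to $(\Sigma\xi_1^\perp,\xi_2^\perp)$. This gives
$$(\Lambda\Delta\xi,\Delta\xi)\le\delta\big[\varrho\,\Delta k\,\Delta\mu+\Delta s\,\Delta(sc)-\Delta(b\sigma)\,\Delta\sigma\big].\tag{16}$$

Realize both scalar models as $U=\mu S+\sigma G$ with common $(S,G)$. Integration by parts gives $\mathsf E[rS]=\varrho k$ and $\mathsf E[rG]=-b\sigma$. Cauchy–Schwarz gives $\mathsf E[\Delta r\,\Delta(cr)]\ge\Delta s\,\Delta(sc)$. The bracket in (16) is therefore at most
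$$\mathsf E[\Delta r\,\Delta(U+cr)]\le-\frac1K\mathsf E(\Delta r)^2,$$
where we used $r=-\ell'(U+cr)$ and $0\le\ell''\le K$.

Hence $(\Delta\xi,\Delta\xi)=0$ and $\Delta r=0$. The two solutions share $\mu$, $\sigma$, $sc$ and $s$. Since $s>0$, they also share $c$.

**Equations (3c) and (3d).** We have $\mathsf Er_c'(U)^2\le b/c$ and $\mathsf Eg_v'(V)^2\le J/v$. Using $\Gamma\preceq\Sigma$,
$$\delta b\,\tau((\Gamma Q)^2)\le\delta b\,\tau((\Sigma Q)^2)=c-\tau(\Sigma Q\Lambda Q)<c.$$
In the same way, $\delta J\,\tau((\Gamma\mathcal C)^2)<\tau(\Gamma\mathcal C)\le v$. Therefore
$$\delta\,\tau((\Gamma Q)^2)\,\mathsf Er_c'(U)^2<1,\qquad\delta\,\tau((\Gamma\mathcal C)^2)\,\mathsf Eg_v'(V)^2<1.\tag{17}$$

The values of $a$ for which $(V,S,U)$ has a valid covariance form an interval containing $\mu q$. On this interval, Gaussian interpolation gives $\mathrm d\bar\kappa/\mathrm da=\mathsf E[r_c'(U)g_v'(V)]$. Since $FP=\delta Q(\bar\kappa\Gamma\mathcal C+\kappa\Sigma P)$, the right side of (3c) has derivative
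$$\delta\,\tau(\Gamma Q\Gamma\mathcal C)\,\mathsf E[r_c'(U)g_v'(V)].$$
By Cauchy–Schwarz, its modulus is at most the geometric mean of the two quantities in (17), which do not depend on $a$.

Likewise, on the interval of feasible $\bar a$, the right side of (3d) has derivative $\delta\,\tau((\Gamma Q)^2)\,\mathsf E[r_c'(U^1)r_c'(U^2)]$. This is bounded by the first quantity in (17). Both maps are strict contractions, so each has at most one fixed point.

### A.2 Existence and the sign of $\nu^2$

Step 2 of Section 4.2, which uses only uniqueness, produces a solution. It also shows that the covariance in Definition 1 extends to any number of replicas. Hence there is an infinite exchangeable Gaussian sequence $(S^k,U^k)$ with that covariance.

The running averages of this sequence converge in $L^2$ to $(V,\bar U)$ for some $\bar U$. The pairs $(G_1^k,G_2^k)=(S^k-V,U^k-\bar U)$ are i.i.d. and independent of $(V,\bar U)$. Under $\mathsf E$, the two replicas remain i.i.d. given $(V,\bar U)$. With $\bar r=\mathsf E[r^1\mid V,\bar U]$, we get
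$$\bar s^2=\mathsf E\bar r^2\le s^2,\qquad\nu^2=\mathsf E(\bar r-\beta\bar g)^2\ge0,\qquad\beta=\bar\kappa/J.$$
This proves part (a).

### A.3 The logistic loss

Suppose $\nu=0$. The function $\bar r$ is strictly decreasing in $\bar U$, so $\bar U$ must be determined by $V$. Thus $\bar U=fV$ for a constant $f$. Since $q>0$, continuity gives
$$\mathbb E\big[\rho'(t+G_1)\,r_c(ft+G_2)\big]=\beta\,\mathbb E\rho''(t+G_1)\qquad\text{for all }t,\tag{18}$$
where $\operatorname{Var}G_1=v$. The equation $r=\rho'(-x-cr)$ yields
$$r_c(x)=e^{-x}-(1+c)e^{-2x}+O(e^{-3x}),\qquad r_c(x)=1-e^{x+c}+O(e^{2x}).$$
Both error bounds hold on all of $\mathbb R$, as do those in the corresponding expansions of $\rho'$ and $\rho''$. We may therefore expand under the expectation.

As $t\to+\infty$, the right side of (18) vanishes, which forces $f>0$. The leading terms then give $f=1$ and $\mathbb Ee^{-G_2}=\beta e^{v/2}$. The leading terms as $t\to-\infty$ give $\beta=1$. Hence $\operatorname{Var}G_2=v$.

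Put $h=\mathbb Ee^{G_1+G_2}=\mathbb Ee^{-G_1-G_2}$. Comparing the second-order terms at $-\infty$ and at $+\infty$ gives, respectively,
$$e^ch=e^{2v},\qquad(1+c)e^{2v}+h=2e^{2v}.$$
So $c+e^{-c}=1$, which is impossible for $c>0$. ∎

## Appendix B. Auxiliary proofs

### B.1 Proof of Lemma 2

*(a)* Changing the signs of rows preserves operator norms. So $\|X^k\|$ has bounded moments, even given $\theta^k$. Before the sign change, $Z$ is a conditional expectation of $X$, so $\|Z\|$ has bounded moments too. The claims for $\theta^k$ are immediate, and those for $m$ follow by Jensen's inequality. The first-order condition gives $\|\hat\theta^k\|\le K^2\sqrt n\,\|X^k\|$.

It remains to bound $Y=\zeta^\top\hat\theta^0$. Implicit differentiation gives
$$\mathrm d\hat\theta=-H^{-1}\big[(\mathrm dX)^\top\ell'(X\hat\theta)+X^\top\operatorname{diag}(\ell''(X\hat\theta))(\mathrm dX)\hat\theta\big],$$
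so $\|\nabla_XY\|_F\le C\sqrt p\,(1+\|X\|^2)$. Given $\theta_0$, the law of $X$ is $(p/K)$-strongly log-concave. For $h\ge2$, its log-Sobolev inequality implies $\|Y-\mathbb EY\|_{L^h}\le C_hp^{-1/2}\big\|\|\nabla_XY\|_F\big\|_{L^h}$ under this conditional law (Aida and Stroock, 1994). Thus $Y-\mathbb E[Y\mid\theta_0]$ has bounded moments.

The map $\theta_0\mapsto\mathbb E[Y\mid\theta_0]$ is odd. Its gradient is the conditional covariance of $Y$ with the score $\sum_ig_0(x_i^\top\theta_0)x_i$, and the covariance matrix of the score is at most $n\Sigma/p$. The map is therefore $C$-Lipschitz and centered, so Gaussian concentration bounds its moments.

*(b)* Put $\Sigma^O=\Sigma-\Gamma_O$. For $j\notin O$, Gaussian conditioning gives
$$\Gamma_{O\cup\{j\}}-\Gamma_O=\frac{\Sigma^O_{\cdot j}\Sigma^O_{j\cdot}}{\Sigma^O_{jj}}\preceq\Sigma,\qquad\Sigma_{jj}^O\ge\frac1K.$$
The Efron–Stein inequality implies $\operatorname{Var}f(O)\le\mathbb E\sum_{j\notin O}\big(f(O\cup\{j\})-f(O)\big)^2$. Hence
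$$\operatorname{Var}_O\tau(B\Gamma_O)\le\frac{K^2\|B\|^2}p,\qquad\operatorname{Var}_O\langle u,\Gamma_O\xi\rangle\le\frac{K^4\|u\|^2}{p^2}\,\mathbb E_O\|\Sigma^O\xi\|_\infty^2.$$
The fourth-moment bound in (a) gives $\mathbb E\|\Sigma^O\xi\|_\infty^2\le C\sqrt p$, so both variances vanish in probability. Finally, given $O$, the variable $v_O(\theta_0)$ has mean $\tau(\Sigma^O\Omega)$ and variance at most $C/p$. The first variance bound then gives the last claim.

*(c)* Since $|\rho'''|\le\rho'\le1$, the heat equation gives $|\partial_vL_v|\le1/2$ and $|\partial_v\log L_v|\le1/2$. Bounding the relative entropy by its symmetrization, we see that the relative entropy between Bernoulli laws with means $L_v(t)$ and $L_{v'}(t)$ is at most $(v-v')^2$.

Return to the original labels. Compare the law of $(\theta_0,\mathcal D)$ with the law in which $y_i=1$ with probability $L_{v_0}(z_i^\top\theta_0)$. The posterior under the second law is $\tilde\pi$. The chain rule and (b) give
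$$\mathbb E\,\mathrm{KL}(\pi\|\tilde\pi)\le n\,\mathbb E(v_O(\theta_0)-v_0)^2\le C.$$
The measure $\tilde\pi$ is $(1/K)$-strongly log-concave. So $\operatorname{Cov}_{\tilde\pi}\preceq KI$, and $W_2^2(\pi,\tilde\pi)\le2K\,\mathrm{KL}(\pi\|\tilde\pi)$ (Otto and Villani, 2000). Therefore $\|\operatorname{Cov}_\pi\|\le2K+2W_2^2(\pi,\tilde\pi)$ has bounded mean. The final claim follows from
$$\mathbb E[\langle e^k,u\rangle^2\mid\mathcal D,u]\le\|\operatorname{Cov}_\pi\|\,\|u\|^2/p^2.\qquad∎$$

### B.2 Proof of Lemma 3

Under $\mathbb P_0$, Lemma 2 applies to the system with $n-1$ rows.

*(a)* For $h\ge1$, Jensen's inequality gives $\mathbb E_0\mathcal Z^{-h}\le\mathbb E(1+e^{-x^\top\theta})^h$, where $x\sim\mathsf N(0,\Sigma/p)$ and $\theta\sim\mathsf N(0,\Omega)$ are independent. This is bounded for large $p$. The claims about $w_n$ follow from
$$2\prod_k\rho'(S^k)\le w_n\le2\mathcal Z^{-M}.$$
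Finally, $m-m_-=\mathcal Z^{-1}\operatorname{Cov}_{\pi_-}\big(\theta,L_{v_O(\theta)}(z^\top\theta)\big)$ has norm at most $\|\operatorname{Cov}_{\pi_-}\|^{1/2}/\mathcal Z$.

*(b)* By (a), we may compute $\hat v$ from $m_-$. Let $\psi^*(V)$ be the claimed approximation. The second moment of the error equals
$$\mathbb E_0\prod_{k=0}^1\Big[\psi\big(V+z^\top(\theta^k-m_-)\big)-\psi^*(V)\Big].$$
Given $(\mathcal F,O)$, the variables $V$, $z^\top(\theta^0-m_-)$ and $z^\top(\theta^1-m_-)$ are jointly Gaussian. By Lemma 2(b) and (c), their cross-covariances vanish, and the last two have variance
$$\simeq\tau(\Gamma\Omega)-\langle m_-,\Gamma m_-\rangle\simeq\hat v-v_0.$$
The conditional expectation of the product therefore tends to zero in probability. It is uniformly integrable by Lemma 2(a), which proves the first claim.

By Lemma 2(b), replacing $v_O(\theta)$ by $v_0$ changes $\mathcal Z$ by $o_P(1)$. Taking $\psi=L_{v_0}$ gives $\mathcal Z\simeq L_{\hat v}(V)$. The moment bounds for $w$ follow from $1/L_{\hat v}(V)\le1+e^{-V+\varrho/2}$ and Jensen's inequality, as in (a).

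*(c)* Put $\check c=x^\top H_-^{-1}x$, $\check r=r_{\check c}(U)$ and $\Delta=\check rH_-^{-1}x$. By construction, $-\ell'(x^\top(\hat\theta_-+\Delta))=\check r$. Since $x$ is Gaussian and independent of $\mathcal F$,
$$\check c\simeq\tau(\Sigma H_-^{-1}),\qquad\|X_-\Delta\|_\infty=O_P\big(\sqrt{\log p/p}\big).$$
In the gradient of (1) at $\hat\theta_-+\Delta$, the linear term $H_-\Delta$ cancels the contribution of the last row. The remainder has norm at most
$$K\|X_-\|\,\|X_-\Delta\|\,\|X_-\Delta\|_\infty=o_P(1).$$
Strong convexity gives $\|\hat\theta-\hat\theta_--\Delta\|\simeq0$, and hence $\|X_-(\hat\theta-\hat\theta_-)\|_\infty\simeq0$. Because $\ell''$ is Lipschitz,
$$\|H-H_--\ell''(x^\top\hat\theta)xx^\top\|\simeq0.$$
The Sherman–Morrison formula now shows that $c\simeq\check c$. Together with $-r_c'=\ell''/(1+c\ell'')$, it gives the remaining expansions. ∎

### B.3 Proof of Lemma 4

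Let $\chi\ge0$ be a compactly supported Lipschitz function. Put $h=\chi(T)\tanh(Y-T)$, and let $h_-$ be its $\mathcal F$-measurable version. Exchangeability, stability and uniform integrability give
$$\mathbb E[Yh]=\mathbb E[\varphi_nh]=\mathbb E_0[w_n\varphi_nh_-]+o(1)=\mathbb E_0[T_-h_-]+o(1).$$
Since $\mathbb E_0[w_n\mid\mathcal F]\simeq\hat{\mathsf E}1\simeq1$, we also have
$$\mathbb E[Th]=\mathbb E_0[w_nT_-h_-]+o(1)=\mathbb E_0[T_-h_-]+o(1).$$
Subtracting, $\mathbb E\big[\chi(T)(Y-T)\tanh(Y-T)\big]\to0$. The integrand is nonnegative, $\chi$ is arbitrary and $T$ is tight. Hence $Y\simeq T$. ∎
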